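# The Constrained Shortest Path Problem: An Exact Threshold for Multiplier Search under Several Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** With one delay constraint, the LARAC algorithm finds the cheapest feasible path that a Lagrangian multiplier can single out. We determine how far this guarantee extends to $k$ constraints. Call a path extreme if, for some multiplier, its weight vector is the only one of minimum aggregated cost. Suppose that a feasible extreme path exists, and let $c^*$ be the least cost of such a path. Given factors $\beta_0,\dots,\beta_k\ge1$, the task is to find a multiplier and a path that is minimal for it, costs at most $\beta_0c^*$, and exceeds the $i$th delay bound by a factor of at most $\beta_i$. Let $S$ be the sum of the $k$ largest of the numbers $1/\beta_i$. If $S\le1$, every optimal solution of the linear relaxation contains such a path, and the task takes polynomial time. If $S>1$, with $k$ and the factors fixed, an algorithm that sees an $n$-node network only through shortest path computations needs $n^{\Omega(k\log n)}$ of them, even with randomization. Under the Exponential Time Hypothesis, every deterministic algorithm for the task then needs $n^{\Omega(k\log n)}$ time. Both bounds are tight up to the constant in the exponent. In particular, a common factor of $k$ is easy, while any smaller constant factor is as hard, in this sense, as the exact task.

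**Keywords:** Constrained shortest path problem, Lagrangian relaxation, parametric shortest paths, lower bounds.

## I. Introduction

The constrained shortest path problem CSP($k$) asks for a cheapest $s$-$t$ path subject to $k$ additive delay bounds. It is NP-hard already for $k=1$. Approximation schemes exist for one constraint [9], and for any fixed number of constraints if the bounds may be exceeded slightly [19]. A simpler approach is to merge the cost and the delays into one link weight by means of multipliers, and then run Dijkstra's algorithm. This approach is fast, and it suits routing protocols that forward along shortest paths in a single composite metric [14]. Its success depends on the choice of multipliers.

For $k=1$ this choice is well understood. The LARAC algorithm [8], [13], also known as the hull approach [17], maximizes the Lagrangian function in strongly polynomial time [12]. A related binary search appears in [15]. Xiao, Thulasiraman, Xue and Jüttner [21] give an algebraic treatment of these methods. Their Theorem 5 shows that the smallest maximizing multiplier also gives the cheapest feasible path that multipliers can produce. Thus, apart from the resolution of ties, further search is pointless. They extend their optimality condition to several constraints (Theorem 4 of [21]), and the corresponding dual problem is treated in [17] and [20]. Theorem 5 is not extended. We ask what remains of it when $k>1$.

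Two lines of earlier work bear on this question. The first compares paths of minimum aggregated cost with the true optimum. By averaging, one obtains a factor $\beta_0$ on the cost and factors $\beta_1,\dots,\beta_k$ on the delays whenever $\sum_{i=0}^k1/\beta_i\le1$. Guarantees of this kind appear in Jaffe [11] and Marathe et al. [16], and Bazgan et al. [2] study them and their limits in general. Those limits arise because a good path need not be minimal for any multiplier. They do not show that a good multiplier is hard to find when one exists.

The second line counts extreme paths. With two weights their worst-case number is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield [7]. The lower bound is due to Carstensen [3], and was developed further by Mulmuley and Shah [18] and by Gajjar and Radhakrishnan [5]. Quasi-polynomial upper bounds for more weights are given in [5] and [1]. A large count does not by itself make the search hard, as LARAC shows.

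We find the exact boundary for multiplier search. When the benchmark is the cheapest feasible extreme path, the smallest term may be deleted from the condition $\sum_{i=0}^k1/\beta_i\le1$. For $k=1$ this gives the factors $(1,1)$, which is the guarantee of LARAC. If the weakened condition fails, then for fixed $k$ and fixed factors the search has complexity $n^{\Theta(k\log n)}$. The lower bound is unconditional for algorithms confined to shortest path computations, and assumes the Exponential Time Hypothesis (ETH) for general deterministic algorithms. To our knowledge, neither side of this boundary has been published for $k>1$. The lower bounds apply to algorithms that must return a path of minimum aggregated cost. They do not apply to approximation schemes that may return any path.

Section II defines the search problem. Section III proves the guarantee for the linear relaxation, and Section IV gives exact quasi-polynomial algorithms. Section V describes a network whose shortest path reveals a digit of a real parameter. Section VI assembles such networks into hard instances, and Section VII derives the two lower bounds. Section VIII is a summary.

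## II. The CSP($k$) Problem and the Multiplier Search Problem

Consider a directed network with $n$ nodes, no parallel links, a source $s$ and a sink $t$. Each link has a vector $z=(z_0,\dots,z_k)$ of positive integer weights, where $z_0$ is its cost and $z_i$ its $i$th delay. For an $s$-$t$ path $p$, let $z(p)$ be the sum of these vectors along $p$. Given positive bounds $r_1,\dots,r_k$, the path is *feasible* if $z_i(p)\le r_i$ for $1\le i\le k$. Logarithms are to base 2.

A *multiplier* is a point of the simplex
$$\Delta=\{\mu\in\mathbb R^{k+1}:\mu\ge0,\ \mu_0+\dots+\mu_k=1\}.$$
The usual Lagrangian vector $\Lambda\ge0$ corresponds to the multiple of $(1,\Lambda)$ that lies in $\Delta$. A path is *$\mu$-minimal* if it minimizes the aggregated cost $\mu\cdot z(p)$. Let $P_\mu$ be the set of these paths.

A path is *extreme* if it belongs to some $P_\mu$ whose members all have the same weight vector. Distinct weight vectors define distinct affine functions on $\Delta$. Hence every nonempty relatively open subset of $\Delta$ contains a multiplier whose minimal paths are extreme.

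Fix factors $\beta=(\beta_0,\dots,\beta_k)$ with $1\le\beta_0\le\infty$ and $1\le\beta_i<\infty$ for $i\ge1$. The value $\beta_0=\infty$ means that the cost is ignored.

**Multiplier Search Problem MS($k,\beta$):** We are given an instance of CSP($k$) that has a feasible extreme path. Let $r_0=c^*$ be the least cost of such a path; this number is not part of the input. Call $p$ *acceptable* if $z_i(p)\le\beta_ir_i$ for $0\le i\le k$. Find a multiplier $\mu$ and an acceptable $\mu$-minimal path.

The benchmark excludes paths that are minimal only in a tie between different weight vectors. Otherwise, on instances where all paths tie, it would be the NP-hard optimum itself.

The quantity that governs the problem is
$$S(\beta)=\sum_{i=0}^k\frac1{\beta_i}-\min_{0\le i\le k}\frac1{\beta_i}.\tag{1}$$
For $k=1$ we always have $S(\beta)\le1$.

A *black-box algorithm* is given $n$, the delay bounds and an upper bound on the link weights. In one *call* it submits a multiplier $\mu$ and receives a $\mu$-minimal path with its weight vector. It has no control over ties, and it may compute without restriction between calls. LARAC and the LARAC-BIN algorithm of [21] are of this kind.

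We also use the path form of the linear relaxation.

**RELAX-CSP($k$):** Minimize $\sum_px_pz_0(p)$ subject to $\sum_px_pz_i(p)\le r_i$ for $1\le i\le k$, $\sum_px_p=1$ and $x\ge0$.

The *support* of $x$ is the set of paths with $x_p>0$. By complementary slackness, the support of an optimal solution lies in $P_{\mu^\circ}$, where $\mu^\circ$ corresponds to a maximizing Lagrangian vector (see Theorem 4 of [21]).

## III. An Algebraic Property of the Optimal Solutions of RELAX-CSP($k$)

A basic solution of RELAX-CSP($k$) may mix $k+1$ paths. In this section we show that $k$ of them are enough to match the benchmark. Write $r=(r_0,\dots,r_k)$.

**Theorem 1**: Suppose that a feasible extreme path exists, and let $x$ be any optimal solution of RELAX-CSP($k$). Then some convex combination of the weight vectors of at most $k$ paths in the support of $x$ is at most $r$ in every coordinate.

***Proof***: Let $p^*$ be a cheapest feasible extreme path, and let $\mu^*$ be a multiplier for which $z(p^*)$ is the only minimal weight vector. We have $z(p^*)\le r$. So we may assume that no path in the support has weight vector $z(p^*)$.

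Put $u=\sum_px_pz(p)$. Since $x$ is feasible and costs no more than $p^*$, we have $u\le r$. The weight vectors of the support lie in the $k$-dimensional hyperplane
$$A=\{z:\mu^\circ\cdot z=m\},\qquad m=\min_p\mu^\circ\cdot z(p).$$
By Carathéodory's theorem, $u$ is a convex combination of affinely independent vectors among them. If there are at most $k$ of these, we are done. Otherwise they are the vertices of a simplex $D$ that spans $A$.

Let $\rho=\mu^\circ\cdot z(p^*)-m\ge0$ and $v=z(p^*)-\rho(1,\dots,1)$. Then $v\in A$ and $v\le r$. Every vertex $z$ of $D$ satisfies
$$\mu^*\cdot v\le\mu^*\cdot z(p^*)<\mu^*\cdot z,$$
so $v\notin D$. The segment from $u$ to $v$ lies in $A$, and therefore meets the relative boundary of $D$. Any such meeting point is at most $r$, and is a convex combination of at most $k$ vertices of $D$. ■

```
Procedure SELECT(β)
  x := an optimal solution of RELAX-CSP(k)
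  μ := the multiplier of an optimal dual solution
  p := a cheapest path in the support of x among those
       with z_i(p) ≤ β_i r_i for i = 1, ..., k
  return (μ, p)
end procedure
```

Fig. 1. SELECT algorithm

**Theorem 2**: If $S(\beta)\le1$, then SELECT solves MS($k,\beta$). For rational factors it can be implemented in polynomial time, and also as a black-box algorithm with polynomially many calls.

***Proof***: Take the combination given by Theorem 1, with all its coefficients positive. Suppose that none of its paths is acceptable. Assign to each of them an index $i$ with $z_i(p)>\beta_ir_i$. At most $k$ indices are used.

For a used index $i$, let $m_i$ be the total coefficient of the paths assigned to it. Coordinate $i$ of the combination exceeds $m_i\beta_ir_i$ and is at most $r_i$. Hence $m_i<1/\beta_i$, and $1=\sum m_i<S(\beta)$, a contradiction. So the support contains an acceptable path, and the path returned is acceptable too.

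To obtain $x$ and $\mu$ in polynomial time, solve the link-flow form of the relaxation and decompose the flow into paths. In the black-box setting, one call is a separation oracle for the dual of RELAX-CSP($k$). The ellipsoid method then finds an optimal dual solution, and an optimal $x$ supported on the paths it has seen, with a number of calls polynomial in $k$ and the bit length of the path weights and bounds [6, Chapter 6]. ■

For example, SELECT is within a factor $k$ of the benchmark cost and of every delay bound. The existence of an acceptable member of the support uses no property of paths. It therefore holds also for the general MCRT($k$) problem of [21] with positive weights.

## IV. Exact Multiplier Search in Quasi-Polynomial Time

In this section we record the upper bounds against which our lower bounds are measured. The count below combines the doubling argument of [7] (see also [5], [1]) with the standard bound for hyperplane arrangements. The black-box procedure is outer approximation, as in [4]. We claim no novelty for these tools.

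**Claim 1**: The simplex $\Delta$ can be partitioned into $n^{O(k\log n)}$ convex cells, on each of which both $P_\mu$ and the set of zero coordinates of $\mu$ are constant. A point of every cell can be found in total time $n^{O(k\log n)}$ times a polynomial in the input length.

***Proof***: Let $D_j(u,v)$ be the least aggregated cost of a $u$-$v$ walk with at most $2^j$ links, viewed as a function of $\mu$. Infinite values are omitted. Start with the relatively open faces of $\Delta$. On these, every $D_0(u,v)$ is affine.

Suppose that all the $D_j$ are affine on a cell. Split it according to the signs of the at most $n^4$ affine functions
$$D_j(u,w)+D_j(w,v)-D_j(u,w')-D_j(w',v).$$
In dimension at most $k$ this gives at most $(2n^4+1)^k$ cells. On each of them every $D_{j+1}(u,v)$ is the aggregated cost of one fixed walk.

After $\lceil\log n\rceil$ rounds, the distances $D(s,v)$ are affine on each cell. Split once more by the signs of $D(s,u)+\mu\cdot z(u,v)-D(s,v)$ over all links $(u,v)$. A path is minimal exactly when this expression vanishes on all its links, so $P_\mu$ is now constant on each cell.

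To construct the cells, add one function at a time and test nonemptiness by linear programming. ■

**Theorem 3**: MS($k,\beta$) with $\beta=(1,\dots,1)$ can be solved in time $n^{O(k\log n)}$ times a polynomial in the input length. It can also be solved by a black-box algorithm with $n^{O(k\log n)}$ calls.

***Proof***: It suffices to collect minimal paths, with their multipliers, until every extreme weight vector has appeared. We then return the cheapest feasible path collected. For the time bound, run Dijkstra's algorithm at one point of each cell.

For the black-box bound, make one arbitrary call. Let $\mathcal K$ be the set of weight vectors received so far, and let $f(\mu)=\min_{z\in\mathcal K}\mu\cdot z$. A *corner* is a vertex of one of the polytopes $\{\mu\in\Delta:\mu\cdot z=f(\mu)\}$, $z\in\mathcal K$. While some corner $\mu$ has not been submitted, submit it. Let $F(\mu)$ be the true minimum aggregated cost. There are two cases.

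1) $F(\mu)<f(\mu)$. No path of $P_\mu$ has been received before, so no earlier call was in the cell of $\mu$.

2) $F(\mu)=f(\mu)$. Being a corner, $\mu$ is the unique point of $\Delta$ that satisfies certain equations of the forms $\mu_i=0$ and $\mu\cdot z=\mu\cdot z'$, where $z,z'$ are weight vectors of paths in $P_\mu$. So the cell of $\mu$ is a single point.

Thus each cell receives at most one call. At termination $F=f$ at every corner. Since $F$ is concave and $F\le f$, it follows that $F=f$ on $\Delta$. Hence $\mathcal K$ contains every extreme weight vector. ■

## V. A Network that Reads the Digits of a Parameter

In this section link lengths are affine functions of a real parameter $y$, and may be negative. The network is a closed-form variant of the recursive constructions in [3], [18] and [5]. From them we take the idea of storing only a running sum of digits in a node, and obtaining a product of digits as a difference of link lengths.

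Fix an integer $h\ge1$ and put
$$q=3^h,\quad Q=q+1,\quad b=2^{2h+9}Q^2,\quad\theta=2^{-h-2},\quad\eta_l=b^{h-1-l}\quad(0\le l<h).$$
A *digit* is an element of $\{0,\dots,Q\}$. It is *proper* if it lies in $\{1,\dots,q\}$. For digits $a_0,a_1,\dots$ write $X_l=\sum_{i\le l}\eta_ia_i$ and $X_{-1}=0$. We say that $y$ *has the prefix* $(a_0,\dots,a_{j-1})$ if these digits are proper and
$$|y-X_l|\le\tfrac25\eta_l\qquad(0\le l<j).$$
By induction on $j$, a number has at most one prefix of each length.

**The reader $R_j$** ($0\le j<h$)**:** The *positions* are $u=1,\dots,2^{j+1}-1$. The *level* $\nu(u)$ is the exponent of the largest power of 2 dividing $u$. Put $e_u=1$ if $u/2^{\nu(u)}\equiv1\pmod4$, and $e_u=-1$ otherwise.

The source is the node $(0,0)$. For each position $u$, each node $(u-1,\sigma)$ and each digit $\alpha$, there is a link to the node $(u,\sigma+e_u\alpha)$. The nodes of the last layer are joined to a sink by links of length zero.

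A path is thus a choice of one digit $\alpha_u$ for each position. It visits the nodes $(u,\sigma_u)$, where $\sigma_u=\sum_{v\le u}e_v\alpha_v$. Since $|\sigma_u|\le2^hQ$, the reader has $2^{O(h)}$ nodes. The *label* of a path is its digit at position $2^j$, the only position of level $j$.

For a position $u$ of level $\nu$, define
$$C_{u,i}=e_u\left(\alpha_{u+2^i}\,\sigma_{u+2^i-1}-\alpha_{u-2^i}\,\sigma_{u-2^i}\right)\qquad(0\le i<\nu),$$
$$g_u=\eta_\nu\Big(\eta_\nu\alpha_u^2-2y\alpha_u+2\sum_{i<\nu}\eta_iC_{u,i}\Big).$$
The length of a path $p$ is to be
$$\Phi(p,y)=\sum_{l=0}^j\ \operatorname*{avg}_{\nu(u)=l}g_u,\tag{2}$$
where avg denotes the arithmetic mean. Each of the terms $\alpha_v^2$, $y\alpha_v$, $\alpha_v\sigma_{v-1}$ and $\alpha_v\sigma_v$ is determined by the link used at position $v$. Charging each term to that link defines link lengths that sum to (2). They are affine in $y$, with coefficients of magnitude $2^{O(h^2)}$.

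Let $R_j(y)$ denote the shortest path length. Call $p$ *short* if $\Phi(p,y)<R_j(y)+\theta$.

**Claim 2**: Let $0\le l\le j$, and suppose that $\alpha_u=a_{\nu(u)}$ whenever $\nu(u)<l$. Put $\zeta=y-X_{l-1}$. Then
$$\Phi(p,y)=-y^2+\operatorname*{avg}_{\nu(u)=l}(\zeta-\eta_l\alpha_u)^2+E.$$
Here $E=0$ if $l=j$, and $|E|\le2^{-h-4}\eta_l^2$ if $|\zeta|\le Q\eta_l$.

***Proof***: We first show that
$$C_{u,i}=a_i\alpha_u\qquad\text{for }i<\min\{l,\nu(u)\}.\tag{3}$$
Both positions $u\pm2^i$ have level $i$ and carry the digit $a_i$. For $0<v<2^i$, the number $u$ is divisible by $2^{\nu(v)+2}$. So the positions $u+v$ and $u-v$ have the same level $\nu(v)<l$, the same digit and opposite signs. Hence $\sigma_{u+2^i-1}-\sigma_{u-2^i}=e_u\alpha_u$, and (3) follows.

By (3), a position of level $\nu<l$ has $g_u=(y-X_\nu)^2-(y-X_{\nu-1})^2$. These levels together contribute $\zeta^2-y^2$ to (2). A position of level $l$ has $g_u=(\zeta-\eta_l\alpha_u)^2-\zeta^2$. This gives the formula, with $E$ the contribution of the levels above $l$.

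A position of level $\nu>l$ has
$$g_u=\eta_\nu\Big(\eta_\nu\alpha_u^2-2\zeta\alpha_u+2\sum_{l\le i<\nu}\eta_iC_{u,i}\Big).$$
We have $|C_{u,i}|\le2^{h+1}Q^2$ and $\sum_{i\ge l}\eta_i\le2\eta_l$. If $|\zeta|\le Q\eta_l$, then
$$|g_u|\le(3+2^{h+3})Q^2\eta_\nu\eta_l\le2^{h+4}Q^2\eta_\nu\eta_l.$$
Since $\sum_{\nu>l}\eta_\nu\le2\eta_l/b$, we get $|E|\le2^{h+5}Q^2\eta_l^2/b=2^{-h-4}\eta_l^2$. ■

**Claim 3**: Suppose that $y$ has the prefix $(a_0,\dots,a_{j-1})$, and let $p$ be a short path of $R_j$ with label $\alpha$.

a) For every digit $\alpha'$,
$$(y-X_{j-1}-\eta_j\alpha)^2<(y-X_{j-1}-\eta_j\alpha')^2+\theta.$$

b) If $y$ has the prefix $(a_0,\dots,a_j)$, then $\alpha=a_j$ and $R_j(y)=X_j^2-2yX_j$.

***Proof***: If $|y-X_l|\le2\eta_l/5$, then every digit $a\ne a_l$ satisfies
$$(y-X_{l-1}-\eta_la)^2-(y-X_l)^2\ge\left(\tfrac9{25}-\tfrac4{25}\right)\eta_l^2=\tfrac15\eta_l^2.\tag{4}$$

Suppose that $\alpha_u\ne a_{\nu(u)}$ at some position of level below $j$, and let $l$ be the least such level. Let $p'$ be a path with digit $a_{\nu(u)}$ at every position of level at most $l$. Since $|y-X_{l-1}|\le(q+2/5)\eta_l$, the error bound of Claim 2 applies to both paths. There are at most $2^{h-1}$ positions of level $l$. So (4) gives
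$$\Phi(p,y)-\Phi(p',y)\ge2^{-h}\left(\tfrac25-\tfrac18\right)\eta_l^2>\theta.$$
This contradicts the shortness of $p$.

Therefore Claim 2 applies to $p$ with $l=j$. Comparing $p$ with the path obtained by changing its label to $\alpha'$ proves a).

Under the hypothesis of b), part a) and (4) force $\alpha=a_j$, because $\theta\le1/8$ and $\eta_j\ge1$. So every short path, and in particular a shortest one, has length $(y-X_j)^2-y^2$. ■

**Claim 4**: Let $a_0,\dots,a_{h-1}$ be proper digits and let $|y-X_{h-1}|\le1/8$. If $|y'-y|\le\eta_j/4$, then $y'$ has the prefix $(a_0,\dots,a_j)$.

***Proof***: We have $|y-X_l|\le\eta_l/8$ for every $l$. For $l=h-1$ this is the hypothesis. For smaller $l$,
$$|y-X_l|\le2q\eta_{l+1}+\tfrac18\le2Q\eta_l/b\le\eta_l/8.$$
Hence $|y'-X_l|\le3\eta_l/8$ for all $l\le j$. ■

## VI. Construction of Hard Instances for $S(\beta)>1$

Fix $k$ and $\beta$ with $S(\beta)>1$, so that $k\ge2$. The network will have $k+1$ parallel branches. No path in the $k$ *guard* branches will be acceptable. The remaining *hidden* branch will contain a minimal path only at multipliers that encode a solution of a given system of constraints.

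A *system* $\Gamma$ has $kh$ variables $a_{i,l}\in\{1,\dots,q\}$, where $1\le i\le k$ and $0\le l<h$. For each ordered pair of variables, not necessarily distinct, it lists the allowed pairs of values. A *solution* is an assignment in which every pair is allowed.

For an assignment $a$, put $Y_i(a)=\sum_l\eta_la_{i,l}$. Note that $0\le Y_i(a)\le b^h-1$. A vector $(y_1,\dots,y_k)$ *spells* $a$ if each $y_i$ has the prefix $(a_{i,0},\dots,a_{i,h-1})$. A vector spells at most one assignment.

**Tests:** A *test* is specified by two readers, each with its own argument, and a set of allowed label pairs. Its network has one parallel branch for each digit $\alpha$. This branch consists of a copy of the first reader, restricted to paths with label $\alpha$, followed by a copy of the second reader. Its paths correspond to pairs of reader paths, so its shortest length is the sum of the two readers' shortest lengths.

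In the *penalized* version of the test, we add $\theta$ to each link of branch $\alpha$ that selects a second label $\alpha'$ for which $(\alpha,\alpha')$ is not allowed.

We use two kinds of tests.

1. For each variable $a_{i,l}$, the readers are $R_l$ at $y_i-\eta_l/4$ and $R_l$ at $y_i+\eta_l/4$. The labels must be equal and proper.
2. For each ordered pair of variables $a_{i,l}$, $a_{i',l'}$, the readers are $R_l$ at $y_i$ and $R_{l'}$ at $y_{i'}$. The label pair must be allowed by $\Gamma$.

Let $U$ be the shortest length of all the tests placed in series. Let $U'$ be the same quantity for the penalized tests. The unpenalized network does not depend on $\Gamma$.

**Claim 5**: Let $y_1,\dots,y_k$ be real numbers.

a) If $U'<U+\theta$, then $(y_1,\dots,y_k)$ spells a solution of $\Gamma$.

b) If $a$ is a solution and $|y_i-Y_i(a)|\le1/8$ for all $i$, then $U'=U$.

***Proof***: a) Each test contributes a nonnegative amount to $U'-U$, and hence less than $\theta$. A shortest path of a penalized test therefore pays no penalty, and both its reader paths are short.

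Fix $i$. Suppose that proper digits $a_{i,0},\dots,a_{i,l-1}$ have been found whose partial sums satisfy $|y_i-X_{l'}|\le\eta_{l'}/3$ for all $l'<l$. Since $\eta_l/4\le\eta_{l'}/15$, both numbers $y_i\pm\eta_l/4$ have these digits as a prefix.

Let $a_{i,l}$ be the common proper label in the test of the first kind for this variable, and put $\zeta=y_i-X_l$. Apply Claim 3a) at $y_i+\eta_l/4$ with $\alpha'=a_{i,l}+1$, and at $y_i-\eta_l/4$ with $\alpha'=a_{i,l}-1$. We obtain
$$\eta_l(2\zeta-\eta_l/2)<\theta\qquad\text{and}\qquad\eta_l(-2\zeta-\eta_l/2)<\theta.$$
Thus $|\zeta|<\eta_l/4+\theta/(2\eta_l)<\eta_l/3$, and the induction continues.

It follows that $(y_1,\dots,y_k)$ spells an assignment $a$. By Claim 3b), the labels in the tests of the second kind are the corresponding values of $a$. They form allowed pairs, so $a$ is a solution.

b) By Claims 4 and 3b), every shortest path of a reader in a test has the corresponding value of $a$ as its label. No penalty is paid. ■

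**The guards:** For the construction, renumber the $k+1$ weights so that $\beta_0$ is a largest factor. The cost may then have any index. Now $\beta_1,\dots,\beta_k$ are finite and $\sum_{i=1}^k1/\beta_i>1$. Choose positive rationals $\omega_1,\dots,\omega_k$ and $\delta$ with
$$\sum_{i=1}^k\omega_i=1,\qquad\frac1{\omega_i}>\beta_i(1+2\delta)\quad(1\le i\le k).\tag{5}$$

The hidden branch will be competitive only where all $k$ guards nearly tie. These $k-1$ conditions leave only one degree of freedom in $\Delta$, whereas an assignment occupies $k$ parameters. We therefore make the set of ties pass through an encoding of every assignment. To do so, we let the tie between two consecutive guards strip the leading $h$ digits from one parameter and hand the magnified remainder to the next.

Let $Z=8b^h$, and let $K\ge2$ be an integer to be chosen below. Define affine functions of $\mu$ by
$$\xi_0=\tfrac12,\qquad\xi_i=\mu_i/\omega_i,\qquad y_i=ZK^{i-1}(\xi_i-\xi_{i-1})\qquad(1\le i\le k).\tag{6}$$
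We say that $\mu$ spells $a$ if $(y_1,\dots,y_k)$ does. Writing $R$ for $R_{h-1}$, put
$$B_i=\sum_{1\le l<i}K^{-l}R\big(y_l-\tfrac14\big)+\sum_{i\le l\le k}K^{-l}\Big(R\big(y_l+\tfrac14\big)+y_l\Big)\qquad(1\le i\le k).$$

**Claim 6**: For every assignment $a$ there is a multiplier $\mu$ such that $|y_i-Y_i(a)|\le1/8$ for all $i$, and $\xi_i+B_i$ has the same value for all $1\le i\le k$.

***Proof***: Write $Y_i$ for $Y_i(a)$. Set $y_k=Y_k$, and $y_i=Y_i+y_{i+1}/Z$ for $i<k$. By downward induction, $0\le y_i-Y_i\le1/8$ and $0\le y_i\le b^h$.

Solve (6) for $\xi_1,\dots,\xi_k$. Each increment $\xi_i-\xi_{i-1}$ lies between $0$ and $K^{1-i}/8$, so $1/2\le\xi_i\le3/4$. Hence $\mu_i=\omega_i\xi_i$ and $\mu_0=1-\sum_{i\ge1}\mu_i$ define a point of $\Delta$.

By Claims 4 and 3b), $R(y_i\pm\frac14)=Y_i^2-2(y_i\pm\frac14)Y_i$. So for $i<k$,
$$B_i-B_{i+1}=K^{-i}\Big(R\big(y_i+\tfrac14\big)-R\big(y_i-\tfrac14\big)+y_i\Big)=K^{-i}(y_i-Y_i)=\frac{y_{i+1}}{ZK^i}=\xi_{i+1}-\xi_i.$$
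This proves the claim. ■

**The network:** Placing networks in series adds their shortest lengths. Multiplying all link lengths by a positive number multiplies the shortest length by that number. We can therefore build $k$ guard branches and a hidden branch whose shortest lengths are
$$G_i=(\mu_0+\xi_i)+B_i+K^{-k}U\qquad(1\le i\le k),$$
$$H=1+\sum_{i=1}^k\omega_iB_i+K^{-k}\big(U'-\tfrac\theta2\big).$$
In each branch the first term is carried by a single link, called its *main link*. The terms proportional to $y_l$ and to $\theta/2$ are carried by links of their own. Join the branches in parallel between $s$ and $t$. Since $\sum_i\omega_i(\mu_0+\xi_i)=1$ on $\Delta$, we have
$$H-\sum_{i=1}^k\omega_iG_i=K^{-k}\big(U'-U-\tfrac\theta2\big).\tag{7}$$

**The weights:** Every link length is an affine function on $\Delta$. It therefore equals $\mu\cdot z$, where $z$ lists its values at the $k+1$ vertices of $\Delta$. We now make these weights positive integers.

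Within a branch, all paths have the same number of links. Pad the branches with links of length zero so that every $s$-$t$ path has the same number $M=2^{O(h)}$ of links.

Each link other than a main link has a length of the form $\rho(A+A'y_l)$ for some $l$. Here $0<\rho\le K^{-l}$, and $|A|,|A'|\le2^{O(h^2)}$, uniformly in $K$ and $\Gamma$. On $\Delta$ we have $|y_l|\le ZK^{l-1}/\min_i\omega_i$. So the length has absolute value at most $2^{O(h^2)}/K$. Choose $K=2^{O(h^2)}$, independently of $\Gamma$, to make this less than $\delta/M$.

Now add $\delta/M$ to every weight of every link. All weights become positive. Every path length increases by $\delta$, so no set $P_\mu$ changes. Each weight of a path exceeds the corresponding original weight of its main link by an amount in $(0,2\delta)$. Consequently:

- every weight of a hidden path is less than $1+2\delta$;
- weight $i$ of a path in guard $i$ is greater than $1/\omega_i$.

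Set every delay bound to $1+2\delta$. Finally, multiply all weights and bounds by a common denominator that does not depend on $\Gamma$. Call the resulting instance $\mathcal N(\Gamma)$.

**Theorem 4**: There is an absolute constant $\kappa$ such that the following holds whenever $S(\beta)>1$ and $h$ is large enough in terms of $k$ and $\beta$. The instance $\mathcal N(\Gamma)$ is acyclic, has between $2^h$ and $2^{\kappa h}$ nodes and weights of $O(kh^2)$ bits, and can be built in time $2^{O(h)}$. Moreover:

a) The graph, the delay bounds, the weights of the guard branches, and the assignment spelled by a given multiplier do not depend on $\Gamma$.

b) If a hidden path is $\mu$-minimal, then $\mu$ spells a solution of $\Gamma$.

c) If $\Gamma$ has a solution, then a feasible extreme path exists, and every acceptable path is hidden.

***Proof***: The network consists of $O(k^3h^2Q)$ readers, each of size $2^{O(h)}$, together with the single links and the padding. The common denominator can be taken to be $2^{O(h)}K^k$. This gives the size bounds. Part a) holds because $\Gamma$ affects only the penalties in the hidden branch.

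If a hidden path is $\mu$-minimal, then $H\le G_i$ for all $i$. By (7), $U'-U\le\theta/2$. Claim 5a) now gives b).

For c), let $a$ be a solution and take the multiplier of Claim 6. All the $G_i$ are equal there, and $U'=U$ by Claim 5b). So (7) gives $H<\min_iG_i$. This inequality persists on a neighborhood in $\Delta$, and hence some hidden path is extreme. That path is feasible. Before scaling its cost is less than $1+2\delta$, so $c^*<1+2\delta$.

Thus every coordinate of $r$ is at most $1+2\delta$. By (5), a path in guard $i$ has $z_i(p)>1/\omega_i>\beta_ir_i$, and is not acceptable. ■

## VII. Lower Bounds for Multiplier Search

We first consider black-box algorithms. No complexity assumption is needed here.

**Theorem 5**: There is an absolute constant $\gamma>0$ with the following property. Fix $k$ and $\beta$ with $S(\beta)>1$, and let $n$ be large enough. A randomized black-box algorithm that solves MS($k,\beta$) with probability at least $1/2$ on every $n$-node instance makes at least $n^{\gamma k\log n}$ calls in the worst case. This holds even for acyclic networks with weights of $O(k\log^2n)$ bits.

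***Proof***: Take $h=\lfloor(\log n)/\kappa\rfloor$. For each of the $3^{kh^2}$ assignments $a$, let $\Gamma_a$ be the system that allows only the value pairs of $a$. Its only solution is $a$. Pad $\mathcal N(\Gamma_a)$ to $n$ nodes with isolated nodes. Give the algorithm the same weight bound for all these instances, and resolve ties by a fixed order on the paths.

Suppose that the algorithm makes at most $J$ calls, and fix its random choices. Run it, for at most $J$ calls, with each call answered by the first shortest guard path. By Theorem 4a), this run does not depend on $a$. The multipliers submitted and the multiplier returned, if any, spell at most $J+1$ assignments.

Let $a$ be any other assignment. By Theorem 4b), no hidden path of $\mathcal N(\Gamma_a)$ is minimal at any of these multipliers. So the true run on $\mathcal N(\Gamma_a)$ coincides with the run above. By Theorem 4c), it fails.

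For a uniformly random $a$, the success probability is therefore at most $(J+1)/3^{kh^2}$. Hence $J\ge3^{kh^2}/2-1$, which gives the stated bound. ■

An algorithm that reads the link weights could find $a$ in these instances by inspecting the penalties. The parametric search algorithm of [21] is an example of a method that does read link weights. To cover all such methods, we let $\Gamma$ encode a hard problem.

ETH states that, for some $\epsilon>0$, 3-SAT on $N$ variables has no deterministic $O(2^{\epsilon N})$ time algorithm. By [10], it implies that for some $\epsilon_0>0$, 3-colorability of $N$-vertex graphs has no deterministic $O(2^{\epsilon_0N})$ time algorithm.

**Theorem 6**: Assume ETH. There is a constant $\gamma'>0$ such that, for every fixed $k$ and $\beta$ with $S(\beta)>1$, no deterministic algorithm solves MS($k,\beta$) in time $O(n^{\gamma'k\log n})$. This holds even for acyclic networks with weights of $O(k\log^2n)$ bits.

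***Proof***: We use the standard device of grouping vertices. Given a graph on $N$ vertices, put $h=\lceil\sqrt{N/k}\,\rceil$. Add isolated vertices to reach $kh^2$ vertices, and divide them into $kh$ groups of size $h$.

Use one variable for each group, and identify its $q=3^h$ values with the colorings of that group. Allow a pair of values when no edge with one end in each of the two groups is monochromatic. Pairing a group with itself takes care of the edges inside it. The resulting system $\Gamma$ has a solution exactly when the graph is 3-colorable.

Run the supposed algorithm on $\mathcal N(\Gamma)$, stopping it if it exceeds its time bound. Accept if it returns a multiplier $\mu$ and a hidden path that is $\mu$-minimal. One shortest path computation checks this. By parts b) and c) of Theorem 4, we accept exactly when $\Gamma$ has a solution.

For large $N$,
$$n^{\gamma'k\log n}\le2^{\gamma'\kappa^2kh^2}\le2^{2\gamma'\kappa^2N}.$$
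The construction takes time $2^{O(\sqrt N)}$. The check takes time polynomial in the lengths of the instance and of the output. So the total time is $2^{O(\gamma'N)+O(\sqrt N)}$, with an absolute constant in the first term. For a sufficiently small $\gamma'$, independent of $k$ and $\beta$, this contradicts ETH. ■

Two special cases show the reach of Theorems 5 and 6 for fixed $k\ge2$. In both, the cost may be ignored altogether.

1. The lower bounds hold if every delay bound may be exceeded by a fixed factor smaller than $k$.
2. They hold if one delay bound must be met exactly, however large the constant factors allowed on the others.

## VIII. Summary

With one constraint, maximizing the Lagrangian function also finds the best feasible path that a multiplier can single out. We have determined which constant-factor versions of this statement survive with $k$ constraints, on instances that have a feasible extreme path.

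If the $k$ largest reciprocals of the factors sum to at most 1, the support of any optimal solution of RELAX-CSP($k$) contains an acceptable path (Theorem 2). Otherwise, for fixed $k$ and fixed factors, finding a multiplier with an acceptable minimal path needs $n^{\Omega(k\log n)}$ black-box calls (Theorem 5). Under ETH it needs that much time for any deterministic algorithm (Theorem 6). Up to the constant in the exponent, this is the cost of listing all extreme weight vectors (Theorem 3).

## References

[1] F. Barth, S. Funke and C. Proissl, "An Upper Bound on the Number of Extreme Shortest Paths in Arbitrary Dimensions," in *ESA*, 2022.

[2] C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, "The Power of the Weighted Sum Scalarization for Approximating Multiobjective Optimization Problems," *Theory of Computing Systems*, vol. 66, 2022.

[3] P. J. Carstensen, The Complexity of Some Problems in Parametric Linear and Combinatorial Programming, PhD thesis, University of Michigan, 1983.

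[4] M. Ehrgott, A. Löhne and L. Shao, "A Dual Variant of Benson's 'Outer Approximation Algorithm' for Multiple Objective Linear Programming," *Journal of Global Optimization*, vol. 52, 2012.

[5] K. Gajjar and J. Radhakrishnan, "Parametric Shortest Paths in Planar Graphs," in *FOCS*, 2019; arXiv:1811.05115.

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] D. Gusfield, Sensitivity Analysis for Combinatorial Optimization, PhD thesis, University of California, Berkeley, 1980.

[8] G. Handler and I. Zang, "A Dual Algorithm for the Constrained Shortest Path Problem," *Networks*, vol. 10, 1980.

[9] R. Hassin, "Approximation Schemes for the Restricted Shortest Path Problem," *Mathematics of Operations Research*, vol. 17, 1992.

[10] R. Impagliazzo, R. Paturi and F. Zane, "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

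[11] J. M. Jaffe, "Algorithms for Finding Paths with Multiple Constraints," *Networks*, vol. 14, 1984.

[12] A. Jüttner, "On Resource Constrained Optimization Problems," in *4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*, 2005.

[13] A. Jüttner, B. Szviatovszki, I. Mécs and Z. Rajkó, "Lagrange Relaxation Based Method for the QoS Routing Problem," in *IEEE INFOCOM*, 2001.

[14] S. Komech, A. Kupavskii and A. Vezolainen, "Choosing Optimal Parameters for a Distributed Multi-Constrained QoS Routing," arXiv:2310.07350, 2023.

[15] T. Korkmaz, M. Krunz and S. Tragoudas, "An Efficient Algorithm for Finding a Path Subject to Two Additive Constraints," *Computer Communications*, vol. 25, 2002.

[16] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Bicriteria Network Design Problems," *Journal of Algorithms*, vol. 28, 1998.

[17] K. Mehlhorn and M. Ziegelmann, "Resource Constrained Shortest Paths," in *ESA*, 2000.

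[18] K. Mulmuley and P. Shah, "A Lower Bound for the Shortest Path Problem," *Journal of Computer and System Sciences*, vol. 63, 2001.

[19] C. H. Papadimitriou and M. Yannakakis, "On the Approximability of Trade-offs and Optimal Access of Web Sources," in *FOCS*, 2000.

[20] Y. Xiao, K. Thulasiraman and G. Xue, "GEN-LARAC: A Generalized Approach to the Constrained Shortest Path Problem under Multiple Additive Constraints," in *ISAAC*, 2005.

[21] Y. Xiao, K. Thulasiraman, G. Xue and A. Jüttner, "The Constrained Shortest Path Problem: Algorithmic Approaches and an Algebraic Study with Generalization," *AKCE International Journal of Graphs and Combinatorics*, vol. 2, 2005.
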